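# A Dichotomy for Private Matrix Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private matrix analysis is built on $\ell_2$ subspace embeddings. Without privacy, row sampling also handles every $\ell_p$ norm and many other losses. We study which of these survive when the algorithm must be private and run in polynomial time.

Assuming that learning with errors is hard, the function $x\mapsto\sum_i\phi(\langle a_i,x\rangle)$ of an $n\times d$ matrix has an efficient private sketch with error $\mathrm{poly}(d,\|x\|)\,n^{1-\Omega(1)}$ **if and only if $\phi$ is a polynomial**. The sketch may be any data structure, and $\phi$ may be any right-continuous function whose variation grows polynomially. In particular, $\ell_p$ norms have such sketches exactly when $p$ is an even integer, while the logistic loss and halfspace counts have none.

Assuming one-way functions, a private $\ell_p$ subspace embedding with constant distortion and such additive error is efficiently computable **if and only if $p=2$**. All of these objects exist when running time is unrestricted.

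## 1 Introduction

A table of $n$ records with $d$ numerical attributes is a matrix $A$ with rows $a_i\in\mathbb R^d$. Many analyses of such a table depend on it only through a function
$$L_A(x):=\sum_i\phi(\langle a_i,x\rangle).$$
The choice $\phi(t)=t^2$ gives directional variances, least squares and principal components. The choices $|t|$ and the Huber loss give robust regression. The logistic, hinge and threshold functions give linear classification. A private summary of $L_A$ lets an analyst evaluate any number of models at no further cost in privacy.

For $\phi(t)=t^2$, efficient private summaries are well known [BBDS12, DTTZ14]. Upadhyay and Upadhyay [UU20] proposed a framework for private matrix analysis over sliding windows, modeled on $\ell_2$ subspace embeddings. The non-private theory is much broader, since row sampling gives $\ell_p$ embeddings for every $p$, even over sliding windows [CP15, BDM+20, WY23]. As [UU20] point out, it is unclear how to make such sampling private, and they use random projections instead. This leaves the question of whether any efficient private method has the reach of row sampling.

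Under standard assumptions, we show that none does. Our contributions are as follows (see Table 1).

1. We prove that $L_A$ has an efficient private sketch if and only if $\phi$ is a polynomial (Section 3 and Corollary 1). Thus, whenever any efficient method works, releasing noisy moments already works.
2. We deduce hardness for $\ell_p$ norms with $p$ not an even integer, for common regression losses, and for halfspace counts (Section 4). To our knowledge, these are the first natural query families shown to be hard to release privately with no restriction on the form of the output.
3. We prove that if the summary must be a matrix, then every $p\ne2$ is hard, at every constant distortion (Appendix C).

| Problem | Output | Efficient private algorithm | Reference |
|---|---|---|---|
| $\ell_2$ embedding | matrix | error $\widetilde O(\sqrt d/\epsilon)$ | [DTTZ14] |
| $\ell_p$ embedding, $p\neq2$ | matrix | none, given one-way functions | Theorem 6 |
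| $\ell_p$ sketch, $p$ even | any | error $\widetilde O(\sqrt d/\epsilon)$ | Proposition 1 |
| $\ell_p$ sketch, other $p$ | any | none, given LWE | Corollary 2 |
| Logistic, hinge, Huber, halfspaces | any | none, given LWE | Corollary 3 |

*Table 1. "None" means that no efficient private algorithm has nontrivial error in the sense of Section 1.1. LWE stands for learning with errors.*

### 1.1 Differential privacy and sketches

Throughout, $A$ has rows $a_0,\dots,a_{n-1}$ of Euclidean norm at most $1$. Its entries are rationals with denominators at most $(nd)^4$. Two matrices are *neighboring* if one is obtained from the other by setting a row to zero.

Such matrices are also neighbors in the model of [UU20], and a sliding window algorithm with window size $n$ solves the static problem. Our lower bounds therefore hold in that model too, however much space is used.

**Definition 1 (Differential privacy).** An algorithm $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(A)\in\mathcal E]\le e^\epsilon\Pr[M(A')\in\mathcal E]+\delta$ for all neighboring $A,A'$ and all sets $\mathcal E$ of outputs.

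We call $\phi:\mathbb R\to\mathbb R$ *tame* if it is right-continuous and, for some constant $k\ge0$, its total variation on $[-t,t]$ is $O((1+t)^k)$. Every loss named above is tame.

**Definition 2 (Sketch).** A *sketching algorithm* for $\phi$ receives $A$ and an integer $R\ge1$. It outputs a string $\mathsf S$, from which a deterministic procedure computes a number $\mathsf S(x)$ for each rational vector $x$. It has *error* $\zeta$ if, with probability at least $2/3$,
$$|\mathsf S(x)-L_A(x)|\le\zeta\qquad\text{for all rational }x\text{ with }\|x\|_2\le R.$$
It is *efficient* if both procedures run in time polynomial in $R$ and their input lengths.

Ignoring the data gives error $\mathrm{poly}(R)\,n$. We call the error *nontrivial* if $\zeta\le C(dR)^Cn^{1-\gamma}$ for some constants $C,\gamma>0$.

**Definition 3 (Subspace embedding).** A matrix $B$ is an $\ell_p$ *subspace embedding* of $A$ with distortion $D$ and error $\zeta$ if
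$$\|Ax\|_p^p-\zeta\|x\|_2^p\ \le\ \|Bx\|_p^p\ \le\ D\|Ax\|_p^p+\zeta\|x\|_2^p\qquad\text{for all }x\in\mathbb R^d.$$
Here nontrivial error is defined as above, with $R=1$.

### 1.2 Our techniques

**Theorem 1 (Informal version of Corollary 1).** *Assuming LWE, a tame loss has an efficient private sketch with nontrivial error if and only if it is a polynomial.*

We follow the traitor tracing approach to hardness [DNR+09]. Each query has a hidden index $j$, and row $i$ responds to it when $i<j$, as in [BSW06]. An accurate sketch separates index $0$ from index $n-1$, so it separates some consecutive pair $j,j+1$. By privacy it sometimes does so without row $j$, although no other row can tell these two indices apart. Kowalczyk et al. [KMUZ16, KMUW18] showed that this yields a contradiction even if the index is hidden only from an adversary who sees *two* queries.

In those constructions, a query runs a general decryption algorithm on each row. We are allowed only one inner product followed by a fixed function $\phi$. We meet this restriction in three steps.

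First, we write a noisy version of the comparison $i<j$ as an inner product over $\mathbb F_2$ of dimension $n^{o(1)}$. Noise is unavoidable, because the exact comparison matrix has rank $n-1$. The pattern of the noise could reveal $j$, so we make it exactly independent across rows and across two queries.

Second, we encrypt these vectors using LWE. Decryption then consists of a real inner product reduced modulo $1$.

Third, we show that shifts of a dilate of any tame nonpolynomial $\phi$ approximate a cosine over many periods, with polynomially bounded coefficients. A sketch for $\phi$ can therefore carry out the reduction modulo $1$.

**Theorem 2 (Informal version of Theorem 6).** *Assuming one-way functions, for $p\ne2$ no efficient private algorithm outputs an $\ell_p$ subspace embedding with constant distortion and nontrivial error.*

When $p\neq2$, the $\ell_p$ norm detects whether two vectors have disjoint supports [Lam58]. This forces an accurate embedding of Boolean rows to contain a nearly Boolean row, up to scaling. We can then extract a digital signature from it, following Ullman and Vadhan [UV11]. Tensor powers extend the argument to every constant distortion.

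| | Queries | Output | Assumption |
|---|---|---|---|
| [DNR+09] | decryption circuits | any | traitor tracing |
| [UV11] | two-way marginals | synthetic data | one-way functions |
| [KMUW18] | decryption circuits | any | one-way functions |
| This paper | $\phi(\langle a,x\rangle)$, any tame nonpolynomial $\phi$ | any | LWE |

*Table 2. Hardness results for private release.*

## 2 Notation and Preliminaries

**Linear algebra.** We write $\mathbb F_2$ for the field with two elements. We identify its elements with the integers $0,1$ when they appear in real expressions. Floors and reductions modulo $1$ act on each coordinate. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\mathbf 1[\cdot]$ denotes an indicator. Implied constants may depend on $\phi$ or $p$.

**Probability distributions.** We write $\mathcal N(0,\Sigma)$ for the centered Gaussian with covariance $\Sigma$. A function of the security parameter $\lambda$ is *negligible* if it is $\lambda^{-\omega(1)}$. Two families of distributions are *indistinguishable* if every polynomial-size circuit family accepts them with probabilities that differ negligibly. All our assumptions are against such circuits. Consequently, negligible bounds hold uniformly over auxiliary choices of polynomial length.

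**Assumption 1 (LWE [Reg09]).** Let $q$ be the least prime that is at least $\lambda^2$, so $q\le2\lambda^2$. Let $z$ be uniform in $\mathbb Z_q^\lambda$. Then any polynomial number of samples
$$\big(r,\ \langle z,r\rangle/q+e \bmod 1\big),\qquad r\text{ uniform in }\mathbb Z_q^\lambda,\quad e\sim\mathcal N(0,\lambda^{-2}),$$
is indistinguishable from the same number of uniform samples of $\mathbb Z_q^\lambda\times[0,1)$.

Regev derived this assumption from the worst-case quantum hardness of approximating lattice problems within polynomial factors. As usual, real numbers are carried to polynomially many bits, which affects the probabilities below negligibly.

## 3 Tracing with linear measurements

This section proves our main lower bound. Fix a constant $\beta\in(0,1)$, to be chosen later. For a growing integer $s$, put
$$c=2^s,\qquad n=2^c,\qquad\lambda=\lceil n^\beta\rceil.$$
An *index* is a number in $\{0,\dots,n-1\}$, written with $c$ bits, most significant first. A *tag* is an element of $\mathbb F_2^{4c}$, so there are $n^4$ tags.

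**Lemma 1 (Noisy comparisons of low rank).** *There are $\ell=n^{o(1)}$, distinct nonzero vectors $X(j,w)\in\mathbb F_2^\ell$ for all indices $j$ and tags $w$, and independent random vectors $P_0,\dots,P_{n-1}\in\mathbb F_2^\ell$ with the following properties. Write $f_i(j,w):=\langle P_i,X(j,w)\rangle\in\mathbb F_2$.*

1. *$\mathbb E\,(-1)^{f_i(j,w)}=\mathbf 1[i<j]/c$.*
2. *For all $j,j'$ and all $w\neq w'$, the $2n$ bits $f_i(j,w),f_i(j',w')$, $0\le i<n$, are independent.*

*All these vectors can be generated in time $\mathrm{poly}(n)$.*

*Proof.* For $1\le k\le c$, let
$$E_k(i,j):=(i_1+j_1,\ \dots,\ i_{k-1}+j_{k-1},\ i_k,\ 1+j_k,\ 0,\dots,0)\in\mathbb F_2^{c+1}.$$
This vector vanishes exactly when $i$ and $j$ first differ at bit $k$, with $i_k=0$ and $j_k=1$. So it vanishes for exactly one $k$ if $i<j$, and for no $k$ otherwise.

Identify $\{1,\dots,c\}$ with $\mathbb F_2^s$. For each $i$, independently choose uniformly random affine maps $g_i:\mathbb F_2^{4c}\to\mathbb F_2^{c+1}$ and $h_i:\mathbb F_2^{4c}\to\mathbb F_2^s$. Define
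$$f_i(j,w):=\sum_{k=1}^c\mathbf 1[h_i(w)=k]\,\langle g_i(w),E_k(i,j)\rangle .$$
Given $h_i(w)=k$, this bit is zero if $E_k(i,j)=0$ and is uniform otherwise. This proves the first property. A random affine map takes independent uniform values at two distinct points, which proves the second.

The indicator $\mathbf 1[h_i(w)=k]$ is a product of $s$ affine functions of $w$. Hence $f_i$ has degree at most $s+2$ in the $5c$ bits of $(j,w)$. Let $X(j,w)$ list the values of all multilinear monomials of degree at most $s+2$, and let $P_i$ list the coefficients of $f_i$. The monomials of degrees zero and one make the vectors $X(j,w)$ nonzero and distinct. Finally, $\ell\le(5c+1)^{s+2}=2^{O(s^2)}=n^{o(1)}$. ∎

We now encrypt the vectors $P_i$. Residues modulo $q$ are represented by $0,\dots,q-1$.

> **Algorithm 1: Hard-Instance**
>
> **Output:** a matrix $A$ with $n$ rows and $d=1+\lambda+\ell$ columns, and a *key* $\kappa(j,w)$ for every index $j$ and tag $w$.
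>
> 1. **Sample** $P_0,\dots,P_{n-1}$ as in Lemma 1, a uniform invertible $T\in\mathbb F_2^{\ell\times\ell}$, and a uniform $Z\in\mathbb Z_q^{\ell\times\lambda}$.
> 2. **For each** $i$, set $u_i:=(T^{-1})^\top P_i\in\{0,1\}^\ell$. Sample a uniform $r_i\in\mathbb Z_q^\lambda$ and $e_i\sim\mathcal N(0,4\ell\lambda^{-2}I_\ell)$. Set
> $$b_i:=\big(Zr_i/q+u_i/2+e_i\big)\bmod1,\qquad a_i:=\frac1{qd}\big(q,\ r_i,\ \lfloor qb_i\rfloor\big).$$
> 3. **For each** $(j,w)$, set $v:=TX(j,w)\in\{0,1\}^\ell$, $y:=Z^\top v\bmod q$, and $\kappa(j,w):=(v,y)$.

The entries of $A$ lie in $[0,1/d]$ and have denominator $qd\le 2d^3$, so $A$ is a valid input. For a key $\kappa=(v,y)$, define
$$\theta_i(\kappa):=\frac{\langle\lfloor qb_i\rfloor,v\rangle-\langle r_i,y\rangle}{q}.$$

**Lemma 2 (Decoding).** *For large $n$, we always have $|\theta_i(\kappa)|\le2\lambda^3$. With probability $1-o(1)$, for all $i,j,w$,*
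$$\big|\cos\big(2\pi\theta_i(\kappa(j,w))\big)-(-1)^{f_i(j,w)}\big|\le\lambda^{-1/2}.$$

*Proof.* The two inner products in the definition of $\theta_i$ lie in $[0,q\ell]$ and $[0,\lambda q^2]$. This gives the first claim.

We have $\langle Zr_i,v\rangle\equiv\langle r_i,y\rangle\pmod q$ and $\langle u_i,v\rangle\equiv f_i(j,w)\pmod 2$. Hence, modulo $1$, the number $\theta_i$ is within $\|e_i\|_1+\ell/q$ of $f_i(j,w)/2$.

Except with probability $2n\ell e^{-c^2/2}=o(1)$, every coordinate of every $e_i$ has absolute value at most $2c\sqrt\ell/\lambda$. In that case $2\pi(\|e_i\|_1+\ell/q)\le\lambda^{-1+o(1)}$. ∎

**Lemma 3 (Two keys hide the index).** *Fix an index $j^*<n-1$ and tags $w\ne w'$. Let $A'$ be $A$ with row $j^*$ set to zero. Under Assumption 1, the four distributions*
$$\big(A',\ \kappa(j,w),\ \kappa(j',w')\big),\qquad j,j'\in\{j^*,j^*+1\},$$
*are indistinguishable.*

*Proof.* Fix $j,j'$. Let $V\in\{0,1\}^{2\times\ell}$ have rows $TX(j,w)$ and $TX(j',w')$. These form a uniformly random pair of distinct nonzero vectors, independent of the $P_i$. Condition for now on $T$ and the $P_i$.

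Since $V$ has rank two over $\mathbb F_2$, it has two distinct nonzero columns. Take the first such pair, and order the coordinates so that $V=(V_0\ \ V_1)$ with this pair forming $V_0$. The nonzero binary columns are $(1,0)$, $(0,1)$ and their sum. Therefore $\det V_0=\pm1$ over the integers, and $V_0^{-1}V_1$ has entries in $\{0,\pm1\}$. Define integer matrices
$$J:=\begin{pmatrix}V_0^{-1}\\0\end{pmatrix},\qquad K:=\begin{pmatrix}-V_0^{-1}V_1\\ I_{\ell-2}\end{pmatrix}.$$
Then $VJ=I_2$, $VK=0$, and $\det(J\ \ K)=\pm1$. Each column of $K$ has squared norm at most $3$, so $KK^\top\preceq3\ell I_\ell$.

We decompose the three ingredients of $b_i$ in this basis.

- We have $Z\equiv JY+KZ'\pmod q$, where $Y=VZ\bmod q$ and $Z'$ are independent and uniform. The two keys are precisely the rows of $V$ and $Y$.
- We have $u_i=JVu_i+Ku_i'$ for an integer vector $u_i'$. Modulo $2$, the vector $Vu_i$ equals $\bar f_i:=(f_i(j,w),f_i(j',w'))$.
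- We may generate $e_i$ as $Ke_i'+e_i''$, with independent $e_i'\sim\mathcal N(0,\lambda^{-2}I_{\ell-2})$ and $e_i''\sim\mathcal N(0,\lambda^{-2}(4\ell I_\ell-KK^\top))$.

It follows that
$$b_i\equiv J\Big(\frac{Yr_i}q+\frac{\bar f_i}2\Big)+K\Big(\frac{Z'r_i}q+e_i'+\frac{u_i'}2\Big)+e_i''\pmod1.\tag{1}$$

Because $K$ is integral, the matrix $A'$ and the two keys depend on $Z'$ and the $e_i'$ only through the vectors $Z'r_i/q+e_i'\bmod1$. Apply Assumption 1 to the $\ell-2$ rows of $Z'$, one at a time. This replaces those vectors by independent uniform elements of $[0,1)^{\ell-2}$, and the resulting distribution is indistinguishable from the original one. Adding $u_i'/2$ modulo $1$ preserves uniformity, so that term can then be dropped from (1).

Now remove the conditioning. The modified distribution is generated from $V$ and $(\bar f_i)_{i\ne j^*}$ by a randomized procedure that does not involve $j$ or $j'$. The matrix $V$ is independent of the $\bar f_i$, and its law does not depend on $j,j'$. For $i\neq j^*$ we have $\mathbf 1[i<j^*]=\mathbf 1[i<j^*+1]$. By Lemma 1, the law of $(\bar f_i)_{i\neq j^*}$ is therefore the same in all four cases. So the four modified distributions coincide. ∎

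The next lemma is the only place where we use that $\phi$ is not a polynomial. It is proved in Appendix B.

**Lemma 4 (Synthesizing a cosine).** *Let $\phi$ be tame and not a polynomial. There is a constant $C_0$ with the following property. For every large integer $U$, there are $m\le U^{C_0}$ and rationals $\omega,t_1,\dots,t_m,\alpha_1,\dots,\alpha_m$ of $O(\log U)$ bits each, such that $|\omega|$, $\max_h|t_h|$ and $\sum_h|\alpha_h|$ are at most $U^{C_0}$ and*
$$\Big|\sum_{h=1}^m\alpha_h\,\phi(\omega\theta+t_h)-\cos(2\pi\theta)\Big|\le\frac1U\qquad\text{for all }\theta\in[-U,U].$$

**Theorem 3 (Hardness of private sketching).** *Let $\phi$ be tame and not a polynomial. Under Assumption 1, no efficient sketching algorithm for $\phi$ with nontrivial error is $(\epsilon,\delta)$-differentially private with $\epsilon\le\frac12\ln n$ and $\delta\le\frac1{4n}$.*

*Proof.* Suppose $M$ is such an algorithm, with error $\zeta\le C(dR)^Cn^{1-\gamma}$. We run it on the output of Algorithm 1. The proof has three parts.

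**Accuracy.** Apply Lemma 4 with $U=2\lambda^3$. For a key $\kappa=(v,y)$, put
$$x_h(\kappa):=d\cdot(t_h,\ -\omega y,\ \omega v),\qquad\text{so that}\qquad\langle a_i,x_h(\kappa)\rangle=\omega\theta_i(\kappa)+t_h .$$
These vectors have norm at most $R:=\lambda^{C_1}$, for an integer $C_1$ that depends only on $\phi$. Since $d=O(\lambda)$, we have $U^{C_0}\zeta/n\le\lambda^{C_2}n^{-\gamma}$ for large $n$, where $C_2$ does not depend on $\beta$. Choose $\beta$ small enough that this is at most $n^{-\gamma/2}$.

For a sketch $\mathsf S$, let $G_{\mathsf S}(\kappa)$ be the number $\frac1n\sum_h\alpha_h\mathsf S(x_h(\kappa))$, clipped to $[-1,1]$. Suppose that $\mathsf S=M(A)$ is accurate and that the event of Lemma 2 holds. Then for all $j,w$,
$$\Big|G_{\mathsf S}(\kappa(j,w))-\frac1n\sum_i(-1)^{f_i(j,w)}\Big|\le n^{-\gamma/2}+\frac1U+\lambda^{-1/2}=o(1/c).\tag{2}$$

Averaging over a uniform tag, define
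$$\mu_j(\mathsf S):=\mathbb E_w\,G_{\mathsf S}(\kappa(j,w)),\qquad\Delta_j(\mathsf S):=\mu_{j+1}(\mathsf S)-\mu_j(\mathsf S).$$
The quantity $\frac1n\sum_i\mathbb E_w(-1)^{f_i(j,w)}$ is an average of $n$ independent variables in $[-1,1]$, and its mean is $j/(nc)$. By Chebyshev's inequality, with probability $1-o(1)$ it is within $n^{-1/4}$ of its mean for both $j=0$ and $j=n-1$.

Together with (2), this shows that $\mu_{n-1}-\mu_0\ge1/(2c)$ with probability at least $2/3-o(1)\ge1/2$. In that event some $\Delta_j$ is at least $1/(2cn)$. Hence there is a fixed $j^*$ with
$$\Pr\Big[\Delta_{j^*}(M(A))\ge\frac1{2cn}\Big]\ge\frac1{2n}.\tag{3}$$

**Privacy.** Let $A'$ be $A$ with row $j^*$ set to zero, and let $\mathsf S'=M(A')$. For each outcome of Algorithm 1, the event in (3) is a fixed set of sketches. Apply Definition 1 to each outcome and average. This gives
$$\Pr\Big[\Delta_{j^*}(\mathsf S')\ge\frac1{2cn}\Big]\ge e^{-\epsilon}\Big(\frac1{2n}-\delta\Big)\ge\frac1{4n^{3/2}},$$
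and therefore
$$\mathbb E\,\Delta_{j^*}(\mathsf S')^2\ge\frac1{16c^2n^{7/2}}.\tag{4}$$

**Indistinguishability.** Expanding the square with independent uniform tags $w,w'$ gives
$$\mathbb E\,\Delta_{j^*}(\mathsf S')^2=\mathbb E_{w,w'}\sum_{j,j'\in\{j^*,j^*+1\}}(-1)^{j+j'}\,\mathbb E\big[G_{\mathsf S'}(\kappa(j,w))\,G_{\mathsf S'}(\kappa(j',w'))\big].$$
The product in brackets lies in $[-1,1]$. A randomized circuit of size $\mathrm{poly}(n)=\mathrm{poly}(\lambda)$ computes it from $A'$ and the two keys, with the numbers from Lemma 4 built in.

When $w\ne w'$, Lemma 3 shows that the four expectations differ negligibly, so their signed sum is negligible. The case $w=w'$ has probability $n^{-4}$. Thus
$$\mathbb E\,\Delta_{j^*}(\mathsf S')^2\le4n^{-4}+n^{-\omega(1)},$$
which contradicts (4) for large $n$. ∎

## 4 Applications

We begin with the converse of Theorem 3, which is a standard use of the Gaussian mechanism.

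**Proposition 1.** *Let $\phi$ be a fixed polynomial of degree $k$, and let $\epsilon\le1$ and $\delta\le1/2$. Then $\phi$ has an efficient $(\epsilon,\delta)$-differentially private sketch with error $O(R^k\sqrt{d\log(1/\delta)}/\epsilon)$.*

*Proof.* Write $\phi(t)=\sum_j\phi_jt^j$ and $M_j=\sum_ia_i^{\otimes j}$. Then
$$L_A(x)=n\phi_0+\sum_{j=1}^k\phi_j\langle M_j,x^{\otimes j}\rangle.$$
The tuple $(M_1,\dots,M_k)$ has Euclidean sensitivity at most $\sqrt k$. Release it with independent Gaussian noise of standard deviation $\sigma=O(\sqrt{\log(1/\delta)}/\epsilon)$ in each entry. By a union bound over a net of size $2^{O(d)}$, with probability at least $2/3$ every noise tensor has norm $O(\sigma\sqrt d)$ as a multilinear form. ∎

In the following corollaries we assume LWE, and "private" means $(1,\frac1{4n})$-differentially private.

**Corollary 1 (Dichotomy).** *A tame loss has an efficient private sketch with nontrivial error if and only if it is a polynomial.*

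### 4.1 Private $\ell_p$ sketches

Guarantees in matrix analysis often allow a multiplicative error as well. The dichotomy persists for algorithms whose costs are polynomial in the inverse of that error.

**Corollary 2.** *Fix $p>0$. Consider private sketches that are built and evaluated in time polynomial in the input length and $1/\eta$, and that satisfy, with probability at least $2/3$,*
$$\big|\mathsf S(x)-\|Ax\|_p^p\big|\le\eta\|Ax\|_p^p+\mathrm{poly}(d,1/\eta,\log n)\,\|x\|_2^p\qquad\text{for all rational }x.$$
*They exist if and only if $p$ is an even integer.*

*Proof.* For even $p$, apply the construction in Proposition 1, whose error is then homogeneous of degree $p$ in $x$. Otherwise $|t|^p$ is not a polynomial. Since $\|Ax\|_p^p\le nR^p$ for $\|x\|_2\le R$, taking $\eta=n^{-\gamma}$ for a small constant $\gamma$ gives nontrivial error. This contradicts Theorem 3. ∎

For even $p$, we have $\|Ax\|_p^p=\sum_i\langle a_i^{\otimes p/2},x^{\otimes p/2}\rangle^2$. So any private spectral approximation algorithm, including one for sliding windows, yields an $\ell_p$ sketch.

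The case $p=1$ also limits robust principal component analysis. The distance from $a_i$ to the hyperplane $x^\perp$ is $|\langle a_i,x\rangle|/\|x\|_2$. Hence the projection preserving summaries of [UU20] have no such analogue, for general rank, when squared distances are replaced by distances.

### 4.2 Private regression and classification losses

**Corollary 3.** *None of the following has an efficient private sketch with nontrivial error: the logistic loss $\ln(1+e^{-t})$, the hinge loss $\max(0,1-t)$, the Huber loss, and the threshold $\mathbf 1[t\ge0]$.*

*Proof.* Each is tame and is not a polynomial. ∎

In particular, no efficient private data structure counts the points in every halfspace to within $\mathrm{poly}(d)\,n^{0.99}$.

### 4.3 Private sketches with unrestricted running time

The following consequence of [GGK+25] shows that our lower bounds are purely computational.

**Proposition 2.** *Without a time bound, every tame loss has a private sketch with nontrivial error. For every $p>0$ and $\eta\in(0,1/2)$, there is also a private $\ell_p$ subspace embedding with distortion $1+O(\eta)$ and error $\mathrm{poly}(d,1/\eta,\log n)$.*

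*Proof.* The set $\mathcal X$ of admissible rows has $\log|\mathcal X|=O(d\log(nd))$. Let $\mathcal F$ consist of the predicates $\mathbf 1[\langle a,x\rangle\ge t]$ and $\mathbf 1[|\langle a,x\rangle|>t]$, restricted to $\mathcal X$. This family has VC dimension $O(d)$, so $\log|\mathcal F|=O(d\log|\mathcal X|)$. Theorem 4 in Appendix B gives synthetic data preserving all these counts up to a factor $1\pm\eta$ and an additive term $\zeta_0=\mathrm{poly}(d,1/\eta,\log n)$.

For $|u|\le R$, we have $\phi(u)=\phi(-R)+\int_{(-R,R]}\mathbf 1[u\ge t]\,d\phi(t)$. This gives a sketch with error $\mathrm{poly}(R)(\eta n+\zeta_0)$, which is nontrivial for $\eta=n^{-\gamma}$ with $\gamma$ small.

For $|u|\le1$, we have $|u|^p=\int_0^1pt^{p-1}\mathbf 1[|u|>t]\,dt$. So the synthetic rows, after rescaling, form the required embedding. ∎

## 5 The big picture and open questions

Without privacy, a sample of the rows summarizes a matrix without revealing to the algorithm which directions matter. Our results show that no efficient private procedure can replace such a sample in general. Noisy moments already cover every tame loss that can be sketched, and among $\ell_p$ norms only $\ell_2$ allows the summary to be a matrix.

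Both lower bounds are conditional, and both concern summaries that are accurate for all $x$. They do not prevent efficient private *minimization* of a convex loss.

Corollary 2 uses a polynomially small $\eta$. We do not know whether an unrestricted private $\ell_1$ sketch can be computed efficiently for each fixed $\eta$, with exponents that depend on $\eta$. For embeddings, Theorem 6 excludes every constant distortion, and we expect that more is true.

**Conjecture 1.** For $p\neq2$, every efficient private $\ell_p$ subspace embedding with nontrivial error has distortion $d^{\Omega(1)}$.

## A Related Work

**Hardness of private release.** Dwork et al. [DNR+09] connected private release to traitor tracing. The second-moment argument in Theorem 3 is due to [KMUZ16, KMUW18]. Our contribution is a construction whose queries are prescribed functions of one inner product. The earlier hardness results that we know for natural queries restrict either the output, as for synthetic data [UV11] and clustering coresets [GGK+26], or the algorithm's access to the data [GHRU11].

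**Cryptography and learning.** Algorithm 1 uses a secret-key variant of inner product encryption from LWE [ABDP15, ALS16]. Splitting a comparison into prefix equalities is standard in secure computation [DGK07]. Hardness proofs for agnostic learning also exploit the relation between periodic functions and halfspaces [DKR23, Tie23].

**Approximation and embeddings.** Lemma 4 is a quantitative relative of the universal approximation theorem [LLPS93]. Even values of $p$ are also exceptional for the size of non-private subspace sketches [LWW20]. Tensor powers were used to amplify the hardness of matrix $p$-norms in [BV11].

## B Auxiliary lemmas

We use two known results.

**Theorem 4 (Ghazi et al. [GGK+25]).** *Let $\mathcal F$ be a family of predicates on a finite set $\mathcal X$, and let $\eta\in(0,1/2)$. There is an $(\epsilon,\delta)$-differentially private algorithm that maps $n$ records to a synthetic data set with the following guarantee. With probability at least $2/3$, the count of every predicate is preserved up to a factor $1\pm\eta$ and an additive term polynomial in $\log|\mathcal X|$, $\log|\mathcal F|$, $\log n$, $\log(1/\delta)$, $1/\epsilon$ and $1/\eta$.*

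**Theorem 5 (PCP theorem with witness maps; see [UV11]).** *There are a constant $\rho>0$ and polynomial-time algorithms that, given a Boolean circuit, produce a 3-CNF formula and compute two maps. The first sends every input accepted by the circuit to a satisfying assignment. The second sends every assignment that violates at most a $\rho$ fraction of the clauses to an input accepted by the circuit.*

*Proof of Lemma 4.* Write $\mathrm i=\sqrt{-1}$ and $\widehat g(z)=\int g(\xi)e^{-\mathrm i\xi z}d\xi$. By tameness, $|\phi(z)|=O((1+|z|)^k)$.

**Choosing a frequency.** A tempered distribution whose Fourier transform is supported at the origin is a polynomial. A right-continuous function that equals a polynomial almost everywhere equals it everywhere. Hence there is a smooth $g$, with compact support $\Xi\not\ni0$, such that $\int\phi\,\widehat g\ne0$.

Fix Schwartz functions $\psi,\chi$ such that $\psi(0)=1$, $\widehat\psi$ is supported in $[-1,1]$, and $\widehat\chi=1$ on $[-1,1]$. Put $S=U^3$, $\psi_S(z)=\psi(z/S)/S$ and $\chi_S(z)=\chi(z/S)/S$. Then $\psi_S*\chi_S=\psi_S$. Define
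$$H_\xi(t):=\int\phi(z)\,e^{-\mathrm i\xi z}\,\psi_S(t-z)\,dz.$$
By Fubini's theorem and dominated convergence, as $S\to\infty$,
$$S\int g(\xi)H_\xi(0)\,d\xi=\int\phi(z)\,\widehat g(z)\,\psi(-z/S)\,dz\ \longrightarrow\ \int\phi\,\widehat g\neq0 .$$
So some $\xi\in\Xi$ has $|H_\xi(0)|=\Omega(1/S)$. Fix it and write $H=H_\xi$.

**Finding a point where $H$ varies slowly.** We have $|H(t)|=O(S^k)(1+|t|/S)^k$. Hence the function $|H(t)|/(1+|t|/S)^{k+1}$ attains its maximum at some point $t_0$. Comparing with $t=0$ gives
$$|H(t_0)|=\Omega(1/S),\qquad|t_0|=O(S^{k+2}).$$
Since $1+|t_0+z|/S\le(1+|t_0|/S)(1+|z|/S)$, maximality also gives
$$|H(t_0+z)|\le|H(t_0)|\,(1+|z|/S)^{k+1}\qquad\text{for all }z.$$
From $H=H*\chi_S$ we get $H'(t)=\frac1S\int H(t-Sy)\chi'(y)\,dy$. Therefore $|H'(t_0+z)|=O(|H(t_0)|/S)$ for $|z|\le S$. In this range,
$$H(t_0+z)/H(t_0)=1+O(|z|/S).$$

**An integral representation.** Let $\alpha(t):=\mathrm{Re}\big[e^{-\mathrm i\xi t}\psi_S(t_0-t)/H(t_0)\big]$. For $|z|\le S$, a change of variables gives
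$$\int\phi(z+t)\,\alpha(t)\,dt=\mathrm{Re}\Big[e^{\mathrm i\xi z}\,\frac{H(t_0+z)}{H(t_0)}\Big]=\cos(\xi z)+O(|z|/S).$$
Let $\omega$ be the multiple of $U^{-3}$ nearest to $2\pi/\xi$. Since $\Xi$ is compact and avoids $0$, both $|\omega|$ and $|\xi|$ are $O(1)$. For $z=\omega\theta$ with $|\theta|\le U$, the integral thus equals $\cos(2\pi\theta)+O(U^{-2})$.

**Discretization.** We have $|\alpha(t)|=O(|\psi((t_0-t)/S)|)$ and $|\alpha'(t)|=O(1)$. Restrict the integral to the smallest interval with integer endpoints that contains $[t_0-S^2,t_0+S^2]$. This changes it by $O(U^{-2})$, because $\psi$ decays faster than any power while $|\phi(z+t)|\le U^{O(1)}(1+|t-t_0|)^k$.

On this interval the integrand has total variation $U^{O(1)}$, uniformly in $\theta$. The error of a Riemann sum is at most its mesh times this variation. So a grid $t_1,\dots,t_m$ whose mesh is a sufficiently large constant power of $1/U$ gives error $O(U^{-2})$. Rounding the weights to $O(\log U)$ bits adds $O(U^{-2})$ and yields the $\alpha_h$. The total error is below $1/U$ for large $U$, and all the stated quantities are $U^{O(1)}$. ∎

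## C Lower Bounds for Subspace Embeddings

For $p=2$, one can add Gaussian noise to $A^\top A$ [DTTZ14], set the negative eigenvalues to zero, and take a square root. This gives distortion $1$ and error $O(\sqrt{d\log(1/\delta)}/\epsilon)$. We show that every other $p$ is hard, including the even integers.

**Theorem 6.** *Assume that one-way functions exist. Fix $p>0$ with $p\ne2$, and fix $D\ge1$. No polynomial-time $(\epsilon,\delta)$-differentially private algorithm, with $\epsilon\le\frac12\ln n$ and $\delta\le\frac1{4n}$, outputs with probability at least $2/3$ an $\ell_p$ subspace embedding with distortion $D$ and nontrivial error.*

We first express satisfiability by $p$-th powers of linear forms. Given a 3-CNF formula, let $z\in\mathbb R^m$ have a coordinate $z_0$, one coordinate for each variable, and two slack coordinates for each clause. For a clause $Q$ with variables $j_1,j_2,j_3$ and slacks $j_4,j_5$, put
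$$\Lambda_Q(z):=\pm z_{j_1}\pm z_{j_2}\pm z_{j_3}-z_{j_4}-z_{j_5}-z_0,$$
where the signs are those of the literals. Encode true as $1$ and false as $-1$. The literals of a satisfied clause sum to $-1$, $1$ or $3$. So every satisfying assignment extends to a vector $z\in\{\pm1\}^m$ with $z_0=1$ and $\Lambda_Q(z)=0$ for all $Q$. Call such a vector *valid*.

Define
$$\Psi(u,v):=\mathrm{sign}(p-2)\,\big(|u+v|^p+|u-v|^p-2|u|^p-2|v|^p\big).$$
For $p>2$ we have
$$\tfrac12\big(|u+v|^p+|u-v|^p\big)\ \ge\ (u^2+v^2)^{p/2}\ \ge\ |u|^p+|v|^p,$$
and for $p<2$ both inequalities are reversed. The second is strict unless $uv=0$. Thus $\Psi\ge0$, with equality exactly when $uv=0$. Let
$$F_Q(z):=|\Lambda_Q(z)|^p+\sum_{h=1}^5\Psi(z_0+z_{j_h},\ z_0-z_{j_h}).$$

Write $F_Q=F_Q^+-F_Q^-$ by separating the terms with positive and negative coefficients. Let $F,F^+,F^-$ be the averages over all clauses. Each of $F^+$ and $F^-$ is a nonnegative combination, of total weight $O(1)$, of terms $|\langle z,x\rangle|^p$. We call the vectors $x$ *test vectors*. They are integral and have norm $O(1)$. Every valid $z$ has $F^+(z)=F^-(z)=10\cdot2^p$.

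**Lemma 5 (Rounding).** *There is a constant $\tau\in(0,1)$, depending only on $p$ and $\rho$, with the following property. Suppose $F^-(z)>(1-\tau)F^+(z)$. Then the assignment that makes variable $j$ true exactly when $z_0z_j>0$ violates at most a $\rho$ fraction of the clauses.*

*Proof.* The function $F_Q$ is continuous, nonnegative and homogeneous of degree $p$ in at most six coordinates. Up to renaming these coordinates, it has finitely many possible forms.

If $z_0=0$ and $F_Q(z)=0$, then all these coordinates vanish. By compactness, there is a constant $C_1$ with $F_Q^+(z)\le C_1(|z_0|^p+F_Q(z))$.

If $Q$ is violated, then $z$ lies in the closed cone on which each signed literal, multiplied by $z_0$, is nonpositive. On this cone, $F_Q(z)=0$ forces $|z_{j_h}|=|z_0|$ for all $h$. Each literal then equals $-z_0$, so $0=|\Lambda_Q(z)|\ge2|z_0|$, and again all the coordinates vanish. By compactness, $F_Q(z)\ge c_1|z_0|^p$ on the cone, for a constant $c_1>0$.

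The hypothesis gives $F(z)<\tau F^+(z)\le\tau C_1(|z_0|^p+F(z))$. If $\tau C_1\le1/2$, then $F(z)<2\tau C_1|z_0|^p$, and in particular $z_0\ne0$. The fraction of violated clauses is therefore less than $2\tau C_1/c_1$. This is at most $\rho$ for small enough $\tau$. ∎

*Proof of Theorem 6.* Suppose such an algorithm exists, with error $\zeta\le Cd^Cn^{1-\gamma}$. One-way functions give a signature scheme that is unforgeable under chosen-message attacks [Rom90]. Generate its keys with security parameter $\lambda$. Apply Theorem 5 to the circuit that verifies a $\lambda$-bit message and its signature. The resulting dimension $m$ is bounded by a fixed polynomial in $\lambda$.

Choose a constant $r\ge1$ with $(1-\tau)^r\le1/(2D)$, and let $d=m^r$. Let $n$ be a sufficiently large power of $\lambda$ that $\zeta=o(nd^{-p})$. For each $i<n$, sign the message $i$ and encode the signed message as a valid vector $z^{(i)}$. Set $a_i:=(z^{(i)})^{\otimes r}/d$.

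For a matrix $B$ with $d$ columns and for $0\le k\le r$, let $\Phi_k(B)$ be the weighted sum of
$$\|B(x_1\otimes\cdots\otimes x_r)\|_p^p,$$
where $x_1,\dots,x_k$ range over the test vectors of $F^-$ and $x_{k+1},\dots,x_r$ range over those of $F^+$. Each term is weighted by the product of the $r$ weights. Since every $z^{(i)}$ is valid,
$$\Phi_k(A)=n\,(10\cdot2^p)^r\,d^{-p}\qquad\text{for all }k.$$

If $B$ is an embedding of $A$, then $\Phi_r(B)\ge\Phi_r(A)-O(\zeta)$ and $\Phi_0(B)\le D\,\Phi_0(A)+O(\zeta)$. For large $\lambda$, it follows that
$$\Phi_r(B)>\frac{\Phi_0(B)}{2D}\ge(1-\tau)^r\,\Phi_0(B).$$
Hence $\Phi_k(B)>(1-\tau)\Phi_{k-1}(B)$ for some $k$.

Contracting a row of $B$ with test vectors in every position except $k$ gives a vector $z\in\mathbb R^m$. The quantities $\Phi_k(B)$ and $\Phi_{k-1}(B)$ are sums of $F^-(z)$ and $F^+(z)$, respectively, over these contractions and with the same weights. So some contraction satisfies the hypothesis of Lemma 5.

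There are polynomially many contractions. Round each one, decode it by Theorem 5, and keep the results that pass verification. This takes polynomial time and uses only $B$ and the verification key. With probability at least $2/3$, it produces a nonempty list of correctly signed messages.

By unforgeability, except with negligible probability, every message on the list belongs to $\{0,\dots,n-1\}$. So some fixed message $i$ appears with probability at least $1/(2n)$. By privacy, it still appears with probability at least $e^{-\epsilon}/(4n)\ge n^{-3/2}/4$ when row $i$ is set to zero. That matrix can be built without a signature on $i$. We have therefore forged a signature with inverse polynomial probability, a contradiction. ∎
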